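# Escaping Every Snare: Monotone Real Circuits for Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snare in a parity game is a subgame that Max wins unless Min escapes from it. A set of edges contains a strategy that wins everywhere for Min exactly when it contains an escape from every snare. We ask how many operations are needed to test this condition, if the sequence of operations is fixed for the game and each one is a nondecreasing function of real numbers. We show that every parity game with $n$ edges has such a monotone real circuit of size $n^{O(\log\log n)}$, whereas universal trees give size $n^{O(\log n)}$. We also show that some parity games require size $n^{\Omega(\log\log n/\log\log\log n)}$, even if each operation may take $n^{\varepsilon}$ arguments, for a small constant $\varepsilon>0$. Hence, in this non-uniform model, the universal tree barrier can be broken by a wide margin, but polynomial size cannot be reached.

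## 1 Introduction

In this paper we study parity games. Two players, Max and Min, move a token along the edges of a finite graph, and the winner is decided by the parity of the largest priority that occurs infinitely often. Solving these games is equivalent to model checking for the modal $\mu$-calculus.

Fearnley [6] proposed that the difficulty of a game should be explained by its *snares*, which are the subgames that one player wins unless the opponent leaves them. A winning strategy for the opponent must escape from all of them. He gave strategy improvement algorithms that remember snares. He also asked for a formulation of how the structure of the snares affects the difficulty of a game, and how complex the overlap between the snares of the two players can be. Friedmann [7] later gave a superpolynomial lower bound for snare memorization, and van Dijk [4] developed the related technique of tangle learning. These algorithms keep their snares in a list. A game can have exponentially many snares, so it is natural to ask whether all of them can be handled at once by something more compact.

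The quasi-polynomial algorithms that began with Calude et al. [1] give one answer. The lifting algorithm of Jurdziński and Lazić [11] gives each vertex a value from a linearly ordered set, and repeats a monotone update $n^{O(\log n)}$ times. Czerwiński et al. [3] showed that every algorithm based on a separating automaton contains a universal tree, and that universal trees have size $n^{\Omega(\log n)}$. Their argument counts the values that the algorithm must distinguish. It does not apply to a monotone computation that uses a huge set of values and combines them in only a few steps.

Parity games have recently been shown to be solvable in polynomial time, by means of a price search due to OpenAI; see Comin [2] for an account and for explicit bounds. That search is adaptive, and it is not monotone. This leaves open whether a polynomial bound could also be achieved by some form of value iteration, perhaps with discounting, averaging, very large numbers, or an acceleration scheme.

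The standard model for computations of this kind is the monotone real circuit of Pudlák [16] and of Haken and Cook [9]. Every gate is an arbitrary nondecreasing function, and it has unit cost whatever the size of its values. Exponential lower bounds are known in this model for other functions [8, 9, 16]. For parity games we know of no published superpolynomial lower bound, and of no published upper bound below $n^{O(\log n)}$.

**Our contributions.** We associate with each game its *snare function*, which tests whether a set of Min edges escapes from every snare. We determine the worst-case monotone real circuit size of this function up to a factor of $\log\log\log n$ in the exponent: it is $n^{(\log\log n)^{1-o(1)}}$.

For the upper bound, we show that size $n^{O(\log\log n)}$ always suffices. The proof studies the overlap between a Max snare and a winning strategy for Min. Along each branch of a recursion, $O(\log n)$ comparisons between the two must be remembered. Recording the priority that decides a comparison costs a polynomial factor. We show that real gates can remember it for a logarithmic factor.

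We then show that logarithmic factors of this kind cannot be avoided. We construct games on which $\Omega(\log n/\log\log\log n)$ of them multiply. The bound holds even for gates with $n^\varepsilon$ arguments, so it still applies if any monotone subproblem with that many inputs can be solved for free.

Both results are about circuits. The upper bound is non-uniform, and it is not a faster algorithm for solving games. The lower bound does not apply to algorithms that branch on the outcome of comparisons, such as strategy improvement.

## 2 Preliminaries

A *parity game* $G$ is a finite directed graph, possibly with parallel edges, in which every vertex has an outgoing edge. Every vertex belongs to Max or to Min, and every edge has a priority in $\mathbb N$. An edge belongs to the owner of its source. We write $V$ for the set of vertices and $n$ for the number of edges.

A cycle is *even* or *odd* according to its largest priority. Max wins a play if the largest priority that occurs infinitely often is even. A *positional strategy* chooses one outgoing edge at each vertex of a player. From every vertex, one of the players has a positional winning strategy [5].

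**Definition 1 (Monotone Real Circuit).** A monotone real circuit of fan-in $k$ is a sequence of gates. Each gate is either a Boolean input variable, or a nondecreasing real function of at most $k$ earlier gates. The circuit computes a Boolean function if its last gate agrees with that function on all Boolean inputs. Its size is the number of gates.

Every finite linear order embeds in $\mathbb R$, so gates may also hold tuples under the lexicographic order. For example, $T$ rounds of value iteration over any linear order, with a monotone update on each edge, form a circuit of size $O(nT)$.

We will analyse circuits using two parties, Alice and Bob, each of whom holds an input from a finite set. An object is *Alice's* if it depends only on her input, and similarly for Bob.

**Definition 2 (Triangle).** A triangle is a set of input pairs of the form $\{f>g\}$, where $f$ is Alice's number and $g$ is Bob's number. We allow the values $\pm\infty$. Its *width* is the number of values taken by $f$. A *rectangle* is the product of a set of Alice's inputs with a set of Bob's inputs.

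Every rectangle is a triangle, and so is the intersection of a triangle with a rectangle. We write $[d]=\{1,\dots,d\}$, and logarithms have base two. The *density* of a subset is the fraction of the ambient set that it contains.

## 3 The Snare Function

In this section we define the function that we study, and we state our results.

Following [6], a *snare* is a pair $(W,\chi)$, where $W$ is a nonempty set of vertices and $\chi$ chooses an edge into $W$ at each Max vertex of $W$. We require that every cycle inside $W$ that consists of edges of $\chi$ and Min edges is even. An *escape* is a Min edge that leaves $W$. We allow all edges of a Min vertex to be escapes.

**Definition 3 (Snare Function).** The function $\Phi_G$ has one Boolean variable for each Min edge. For a set $F$ of Min edges, $\Phi_G(F)=1$ if Min has a positional strategy that uses only edges of $F$ and wins from every vertex.

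Call a game *subdivided* if every Min edge ends at a Max vertex with no other incoming edge. Any game can be subdivided by inserting edges of priority $0$. This at most doubles $n$, and it does not change $\Phi_G$. When we speak of snares we assume that this has been done. One direction of the following fact is Fearnley's theorem on escapes [6].

**Proposition 4.** *In a subdivided game, $\Phi_G(F)=1$ if and only if $F$ contains an escape from every snare.*

So the list of all snares is a monotone formula for $\Phi_G$ in conjunctive normal form. Our two theorems describe how far this list can be compressed.

**Theorem 5.** *For every parity game $G$ with $n$ edges, $\Phi_G$ has a monotone real circuit of fan-in two and size $n^{O(\log\log n)}$.*

**Theorem 6.** *There is a constant $\varepsilon>0$ such that for every sufficiently large $n$ there is a parity game $G$ with at most $n$ edges for which every monotone real circuit of fan-in at most $n^{\varepsilon}$ that computes $\Phi_G$ has size $n^{\Omega(\log\log n/\log\log\log n)}$.*

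Section 4 gives the upper bound, and Sections 5 and 6 give the lower bound. The propositions are proved in the appendix.

## 4 Small Circuits For Snares

In this section we prove Theorem 5. We may assume that $G$ is subdivided and that $\Phi_G$ is not constant.

We use the Karchmer–Wigderson game [12]. Alice holds a set $F$ with $\Phi_G(F)=1$, and she fixes a winning strategy $\tau\subseteq F$. Bob holds a set $F'$ with $\Phi_G(F')=0$, and he fixes a snare $(W,\chi)$ with no escape in $F'$. They want to find an edge in $F\setminus F'$. For $v\in W$, let $e(v)$ be the edge chosen at $v$ by $\tau$ or $\chi$. Following these edges must lead to a solution, because it decreases the word obtained by interleaving the signatures [5] of the two strategies.

**Proposition 7.** *Each vertex $v$ can be given a distinct binary word $\omega(v)$ of length $h=O(n\log n)$ with the following properties. The positions are divided between Alice and Bob in a fixed way, and each party knows the bits at their own positions. If $v\in W$ and $e(v)=(v,v')$ is not in $F\setminus F'$, then $v'\in W$ and $\omega(v')$ is lexicographically smaller than $\omega(v)$.*

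We order the vertices by their words. Neither party knows this order, and our task is to carry out an induction along it using only triangles.

A *family* $\Delta$ gives a set $\Delta_v$ of input pairs for each vertex $v$. When the input pair is understood, we identify $\Delta$ with the set of vertices $v$ for which the pair lies in $\Delta_v$.

**Definition 8 (Derivation).** Let $\Omega$ be a set of input pairs, $H$ be a family, and $\Delta$ be a family of triangles. A derivation of $\Delta$ from $H$ on $\Omega$, with fan-in $k$, is a sequence of triangles, called lines, each attached to a vertex. For each $v$ it includes the line $\Delta_v$ attached to $v$. Every line $\Lambda$ attached to $v$ must satisfy two conditions.

1. $\Lambda\cap\Omega\subseteq\Delta_v\cup H_v$.
2. For some vertex $v'$, the set $\Lambda\cap\Omega$ is covered by $H_v$, $H_{v'}$, and at most $k$ *premises*. A premise is either an earlier line attached to $v$ or $v'$, or a triangle $\{e\in F\setminus F'\}$ for a Min edge $e$.

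The width of the derivation is the largest width of a line.

The intersection of two triangles need not be a triangle, so a line cannot simply carry several comparisons. However, it can carry an equation, provided that one of the two strict cases has already been dealt with.

**Proposition 9.** *Let $Q$ be a family of rectangles, $f$ be Alice's number, and $g$ be Bob's number. Suppose that $Q_v\cap\{f>g\}\cap\Omega\subseteq H_v$ for all $v$. Then a derivation of $Q$ from $H$ on $\Omega\cap\{f=g\}$ yields a derivation of $Q\cap\{f\ge g\}$ from $H$ on $\Omega$, with the same length and fan-in. If $f$ takes $r$ values, then the width grows by a factor of at most $r+1$.*

To use a comparison $s\ge\lambda$, we round $s$ down and $\lambda$ up to multiples of $2^r$, and we work from large $r$ to small $r$. If the rounded inequality is strict, then it already held at the previous scale. So the comparison can be replaced by $O(\log n)$ equations.

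We combine this with a recursion that repeatedly halves a set held by one of the parties, as in Parys's algorithm [15]. The recursion must be arranged so that equations are only introduced when the family being derived consists of rectangles.

**Proposition 10.** *The family $W$ has a derivation from the empty family, on the set of all input pairs, of length $n^{O(\log\log n)}$, fan-in $O(\log n)$, and width $2^{O(\log^2 n)}$.*

The last step is due to Hrubeš and Pudlák [10], who showed how to turn triangles into gates and how to reduce fan-in. We include a proof because our fan-in is not constant.

**Proposition 11.** *Suppose that $W$ has a derivation from the empty family, on all input pairs, with length $L$, fan-in $k\ge2$, and width at most $2^\ell-2$. Then $\Phi_G$ has a monotone real circuit of fan-in two and size $O((L+n)(2\ell)^k)$.*

Taking $k=O(\log n)$ and $\ell=O(\log^2n)$ proves Theorem 5.

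## 5 Ordering Problems

The purpose of this section is to show that repeating the work at every scale is necessary. We do this in an abstract setting, and we return to games in the next section.

An *ordering problem* $\Gamma$ consists of a finite set $U$ of items, a finite set $\mathcal A$ of inputs, and a linear order $\prec_{\alpha\beta}$ on $U$ for each $(\alpha,\beta)\in\mathcal A\times\mathcal A$. Alice holds $\alpha$ and Bob holds $\beta$. The next definition is related to the rectangle overlays of [14].

**Definition 12 (Schedule).** A $C$-fold schedule is a sequence of triangles, each labelled by an item, with the following property. If $(\alpha,\beta)$ lies in a triangle labelled $v$, and $u\prec_{\alpha\beta}v$, then $(\alpha,\beta)$ lies in at least $C$ earlier triangles labelled $u$.

The schedule is *complete* if there are sets $A,B\subseteq\mathcal A$ of density greater than $3/4$ such that every pair in $A\times B$ lies in at least $C$ triangles of each label. The problem is *$K$-hard* if, for every $C\ge 1$, every complete $C$-fold schedule has length at least $KC$.

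One comparison is a triangle, so our basic problem uses two. Let $d=4^D$. The problem $\Gamma_0$ has inputs $[d]^2$ and items $\{0,1\}^2$. Two items are compared at their first differing bit $c$, where $0$ precedes $1$ if and only if $\alpha_c\le\beta_c$.

**Proposition 13.** *The problem $\Gamma_0$ is $D/4$-hard.*

We now nest problems inside each other. At each level we provide $b$ independent copies, so that a dense triangle leaves some copy almost unconstrained. The problem $\Gamma^{k,b}$ has inputs $\mathcal A^{[k]\times[b]}$, and items $(i_1,u_1,\dots,i_k,u_k)$ with $i_\ell\in[b]$ and $u_\ell\in U$. Two items are compared at their first differing entry. An entry $i_\ell$ is compared as an integer. An entry $u_\ell$ is compared using the order that $\Gamma$ gives to $(\alpha_{\ell,i_\ell},\beta_{\ell,i_\ell})$.

**Proposition 14.** *Let $\Gamma$ be $K$-hard for a positive integer $K$, and let $b\ge5\log(4k(2bK)^k)$. Every complete $1$-fold schedule for $\Gamma^{k,b}$ has length at least $K^k$. Moreover, if $\Gamma^{k,b}$ has $X$ inputs and $Y$ items, then it is $K^k/(2\ln(3X^2Y))$-hard.*

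A single application does not suffice, because for large $k$ the number of copies is as large as the hardness gained at each level. We therefore apply the proposition twice. The first application has few levels, and it needs only $\log^{O(1)}D$ copies. It produces a problem whose hardness is superpolynomial in $D$, which pays for the copies in the second application.

**Proposition 15.** *Let $D$ be large and let $m=\lfloor\log D/\log\log D\rfloor$. There is an ordering problem $\Gamma_2$ with the following properties.*

1. *The items are the binary strings of some length $h\le7D$.*
2. *An input assigns a value in $[d]$ to each of a set of coordinates. Every string $z$ shorter than $h$ has a coordinate $c(z)$. The items that extend $z0$ precede those that extend $z1$ if $\alpha_{c(z)}\le\beta_{c(z)}$, and follow them otherwise.*
3. *Every complete $1$-fold schedule has length at least $2^{mD/3}$.*

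## 6 From Circuits To Schedules

In this section we build a game in which the play descends through the items of $\Gamma_2$.

A *move* is a pair $(u,v)$ of distinct items. It is *legal* if $v\prec_{\alpha\beta}u$, and its *successors* are the moves $(v,v')$. Let $z$ be the longest common prefix of $u$ and $v$, let $c=c(z)$, and let $r=h-|z|$. The move has one *option* for each $p\in[d]$, as follows.

| Direction | Priority of option $p$ | $\beta$ allows $p$ if |
|---|---|---|
| from $z1$ to $z0$ | $2(rd+p)+1$ | $p\le\beta_c$ |
| from $z0$ to $z1$ | $2(rd+p)$ | $p>\beta_c$ |

We say that $\alpha$ *selects* the option $\alpha_c$. So a move is legal exactly when $\beta$ allows the option that $\alpha$ selects. We also add a *root* move. It has one option, of priority $0$, which is always selected and allowed. Its successors are all the other moves.

To prevent a circuit from skipping moves, we hide the choice of successor behind an index gadget, as in [8, 13]. Make $4^D$ copies of every move, and call them *slots*. One slot is a successor of another if this holds for their moves. Let $S$ be the set of slots, let $N=|S|$, and let $M=N^6$. We have $4^D\le N\le2^{16D}$. Fix a copy $e_0$ of the root.

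The game $G_D$ has a Min vertex $v_0$. For each $e\in S$ and $i\in[M]$ it has a Min vertex $[e,i]$, a Max vertex $[e,i]'$, and a Min vertex $[e,i,e']$ for each successor $e'$ of $e$. It has the following edges.

- An edge $[e,i]\to[e,i]'$ for each option of $e$, with the priority of that option.
- Edges $v_0\to[e_0,i]$, $\;[e,i]'\to[e,i,e']$, and $[e,i,e']\to[e',i']$ for all $i'\in[M]$, with priority $0$.
- A *restart* edge from every Min vertex to $v_0$, with an even priority larger than all others.

The game has $2^{O(D)}$ edges.

Alice's inputs are built from a *pointer* $\pi:S\to[M]$. The set $F(\alpha,\pi)$ contains the restart edges, the edge $v_0\to[e_0,\pi(e_0)]$, the selected option at each vertex $[e,\pi(e)]$, and all edges $[e,\pi(e),e']\to[e',\pi(e')]$.

Bob's inputs are built from a *table* $\gamma:S\times[M]\to S$. A cell $(e,i)$ is *alive* if $\gamma(e,i)$ is a successor of $e$, and it is *dead* otherwise. The set $F'(\beta,\gamma)$ contains every Min edge except:

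- (a) $v_0\to[e_0,i]$, when $(e_0,i)$ is dead;
- (b) the options at $[e,i]$ that $\beta$ does not allow, when $(e,i)$ is alive;
- (c) $[e,i,e']\to[e',i']$, when $\gamma(e,i)=e'$ and $(e',i')$ is dead.

**Proposition 16.** *We always have $\Phi_{G_D}(F(\alpha,\pi))=1$ and $\Phi_{G_D}(F'(\beta,\gamma))=0$.*

We now eliminate $\pi$ and $\gamma$. The method is the dag-like lifting of Garg et al. [8], in the form given by Lovett et al. [13]. We carry it out for every $\alpha$ and every $\beta$ separately, in such a way that what remains is a triangle in $(\alpha,\beta)$.

**Proposition 17.** *Let $D$ be large and let $1\le w\le D$ be an integer. If $\Phi_{G_D}$ has a monotone real circuit of fan-in at most $2^D$ and size at most $N^w$, then $\Gamma_2$ has a complete $1$-fold schedule of length at most $2^{200Dw}$.*

For $w=\lfloor m/601\rfloor$ such a schedule contradicts Proposition 15. So every circuit of fan-in at most $2^D$ has more than $N^w=2^{\Omega(D\log D/\log\log D)}$ gates. Given $n$, we choose $D=\Theta(\log n)$ so that $G_D$ has at most $n$ edges. This proves Theorem 6.

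## 7 Conclusions and Further Work

We have given one precise answer to the question of how complex the snares of a parity game can be. All of them can be tested together with $n^{O(\log\log n)}$ monotone real operations, and for some games polynomially many operations do not suffice.

Our two exponents differ by a factor of $\log\log\log n$, and we have not closed this gap. The loss comes from the copies used in the first application of Proposition 14. It could be avoided by a version of that proposition that needs only a constant number of copies.

It would also be interesting to know whether the gates in Theorem 5 can be restricted to natural operations, such as minimum, maximum, addition, and rounding, and whether the recursion in Appendix B can guide a practical algorithm that learns snares.

## A Proofs for Section 3

### A.1 Proof of Proposition 4

Suppose that a snare $(W,\chi)$ has no escape in $F$. Against $\chi$, any positional strategy contained in $F$ stays inside $W$ and forms an even cycle. Hence $\Phi_G(F)=0$.

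Conversely, suppose that $\Phi_G(F)=0$. If some Min vertex $v$ has no edge in $F$, then $\{v\}$ is the required snare. Otherwise, when Min is restricted to $F$, Max has a positional strategy $\chi$ that wins from some vertex. In the graph formed by $\chi$ and $F$, let $W$ be a bottom strongly connected component that is reachable from that vertex. All of its cycles are even, and no edge of $F$ leaves it. Every vertex of $W$ has an incoming edge in this graph. Since the game is subdivided, no Min edge outside $F$ ends in $W$. So $(W,\chi)$ is a snare with no escape in $F$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 7

We may assume that all priorities are at most $2n$. Alice's graph consists of $\tau$ and all Max edges, and its cycles are odd. Bob's graph consists of $\chi$ and the Min edges inside $W$, and its cycles are even.

For even $p$, let $\xi_p(v)$ be the largest number of edges of priority $p$ on a walk from $v$ in Alice's graph that uses no larger priority. No such edge can repeat, so $\xi_p(v)\le n$. For odd $p$, define $\xi_p(v)$ in the same way in Bob's graph, with value $0$ outside $W$. The word $\omega(v)$ lists $\xi_{2n}(v),\dots,\xi_0(v)$, followed by the index of $v$, in binary blocks of fixed length. We give the index positions to Alice.

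If $e(v)\notin F\setminus F'$, then $e(v)$ is not an escape, so it lies in both graphs. Let $q$ be its priority. Prepending $e(v)$ to walks from $v'$ shows that $\xi_p(v)\ge\xi_p(v')$ for $p>q$, and that $\xi_q(v)>\xi_q(v')$. ∎

### B.2 Proof of Proposition 9

Replace each line $\Lambda=\{f_\Lambda>g_\Lambda\}$ attached to $v$ by
$$\Lambda^*=Q_v\cap\{(f,f_\Lambda)>(g,g_\Lambda)\},$$
where pairs are compared lexicographically. This is a triangle of the stated width. It is contained in $Q_v\cap\{f\ge g\}$, with equality when $\Lambda=Q_v$.

Consider an input pair in $\Lambda^*\cap\Omega$. If $f>g$, then it lies in $H_v$. If $f=g$, then it lies in $\Lambda$, and hence in $H_v$, in $H_{v'}$, or in a premise. Suppose that this premise is a line $\Lambda_1$ attached to $u\in\{v,v'\}$. By the first condition of Definition 8 the pair lies in $Q_u\cup H_u$. Therefore it lies in $\Lambda_1^*$ or in $H_u$. ∎

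### B.3 Proof of Proposition 10

**Tasks.** A *task* asks for a derivation of a target $\Delta$ from $H$ on $\Omega$. Every assertion about a task is required to hold for each input pair in $\Omega$. The *region* of the task is $\Delta\setminus H$. We require that $\Delta\subseteq W$, and that every vertex of $W$ that is smaller than a vertex of the region lies in $\Delta\cup H$.

Suppose that $\Delta'\subseteq\Delta\cup H$, and that $\Delta'\setminus H$ is an initial segment of the region. Then deriving $\Delta'$ from $H$ is a task, and so is deriving $\Delta$ from $H\cup\Delta'$. Concatenating their derivations solves the original task, and increases the fan-in by at most two. All of our subtasks arise in this way. A task with an empty region needs one line for each vertex.

**Pivots.** In every task Alice has a set $A\subseteq V$ and Bob has a set $B\subseteq W$. There are bounds $|A|\le a$ and $|B|\le b$ that do not depend on the input. Put $Z=A\cap B$.

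Alice sorts $A$ by her own bits and takes a median by a fixed rule, and Bob does the same for $B$. Her bits of her median and his bits of his median form a word $P$. A party with an empty set uses zeros.

Number the positions from $h$, the most significant, down to $1$. Let $p$ be the highest of Alice's positions at which $\omega(v)$ differs from $P$. Put $x_v=p$ if $\omega(v)$ has a $1$ there, and $x_v=-p$ otherwise. If there is no such position, put $x_v=0$. Define $y_v$ in the same way for Bob. Let $\varphi_v$ be whichever of $x_v$ and $y_v$ has the larger absolute value.

Then $\varphi_v$ is nondecreasing in $\omega(v)$, and at most one vertex has $\varphi_v=0$. At most half of $A$ has $x_v<0$, and at most half has $x_v>0$. The same holds for $B$ and $y_v$.

**Targets.** Let $s$ be Alice's integer, and let $t$ and $\theta$ be Bob's integers. We define
$$L(s,t)=\{v\in Z:\varphi_v\le\min(s,t)\}\quad(s,t\le-1),$$
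$$R(s,\theta)=\{v\in Z:x_v\le s\text{ and }\max(y_v,\theta)\le s\}\quad(\theta\ge0).$$
We also write $E(\theta)=L(-1,-\theta-1)=\{v\in Z:\varphi_v<-\theta\}$.

Clearly $R(s,\theta)$ is a family of triangles. For $L(s,t)$, put $x'_v=x_v$ if $x_v\le s$, and $x'_v=\max(x_v,-s-\frac12)$ otherwise. Define $y'_v$ similarly from $y_v$ and $t$. We claim that $\varphi_v\le\min(s,t)$ if and only if $x'_v+y'_v<0$. This is clear when both or neither of $x_v\le s$ and $y_v\le t$ hold. When only the first holds, both conditions say that $x_v\le t$ and $y_v<-x_v$. The last case is symmetric. So $L(s,t)$ is a family of triangles.

We use three types of task, together with their mirror images, in which Alice and Bob are exchanged.

- A *box task* has target $R(s,\theta)$. We require that $|x_v|\le s$ for all $v\in A$, and that $H$ contains every $v\in Z$ with $y_v<-\max(s,\theta)$.
- A *left task* has target $L(s,t)$.
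- A *right task* has target $R(s,\theta)$. We require that $H\supseteq E(\theta)$. If $\theta\le s$, we also require that $H$ contains every $v\in Z$ with $\varphi_v\le\theta$.

In the region of a right task we therefore have $\theta<\varphi_v=\max(x_v,y_v)\le s$.

In a left or right task, Alice also has a set $I\subseteq A$ and Bob has a set $J\subseteq B$. A vertex of the region must lie in $I$ if $\varphi_v=x_v$, and in $J$ if $\varphi_v=y_v$. The task has *indices* $i,j\ge1$, independent of the input, with $|I|\le a2^{-i}$, $|J|\le b2^{-j}$, and $|i-j|\le1$.

We begin with the box task in which $A=V$, $B=W$, $a=b=n$, $s=h$, $\theta=0$, and $H$ is empty. Its target is $W$. We now describe two operations, and then show how to use them.

**Cutting.** In a left task or a right task, Alice can halve $I$ as follows. She first discards each $u\in I$ with $x_u>s$, and in a right task also those with $x_u\le0$. These vertices are not needed. Let $\mu$ be a median of the remaining values $x_u$, and let $A'=\{u\in I:x_u=\mu\}$. If $I$ is empty she takes $\mu=-h-1$ and $A'=\emptyset$, so that the first two targets below are empty. In a left task put $\theta=-t$. We solve three subtasks.

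1. Derive the target with $s$ replaced by $\mu-1$. This is a task of the same type, and it covers the vertices of the region with $\varphi_v<\mu$. Here $I$ can be replaced by $\{u\in I:x_u<\mu\}$.
2. Derive $\Delta^\circ=\{v\in A'\cap B:\max(y_v,\theta)\le|\mu|\}$.
3. Derive the original target, with $I$ replaced by $\{u\in I:x_u>\mu\}$.

We must check the second step when $I$ is nonempty. Since $|\mu|$ is one of Alice's positions, each $v\in\Delta^\circ$ has $\varphi_v\le\mu$ and lies in the original target. Every vertex of the region with $\varphi_v=\mu$ lies in $\Delta^\circ$. So the second step covers exactly these vertices, which also justifies the third step.

We claim that the second step is a box task for the sets $A'$ and $B$, with target $R(|\mu|,\theta)$ and bounds $a2^{-i}$ and $b$. Bob's values $y_v$ are unchanged. The members of $A'$ agree at all of Alice's positions from $|\mu|$ upwards, so her new values have absolute value less than $|\mu|$. Finally, let $v\in A'\cap B$ have $y_v<-\max(|\mu|,\theta)$. With respect to the old pivot, $\varphi_v=y_v$. In a right task this puts $v$ in $E(\theta)\subseteq H$. In a left task it puts $v$ in the target of the first step. This proves the claim.

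By symmetry, Bob can cut a left task or a mirrored right task.

**Scanning.** Suppose that the target is $R(s,\theta)$, that $H\supseteq E(\theta)$, and that Bob has an integer $\lambda\ge\theta$. Let $T$ be least with $2^T>h+1$. On $\Omega$ we will always have $s\le h+1$.

For $r=T,\dots,0$, let $s_r$ be $s$ rounded down to a multiple of $2^r$, and let $\lambda_r$ be $\lambda$ rounded up to a multiple of $2^r$. Stage $r$ derives $R(s,\lambda_r)$. This is the whole target if $\lambda_r\le s$, and it is empty otherwise. For $r<T$, the stage has $R(s,\lambda_{r+1})$ as an extra hypothesis.

Consider the family of rectangles
$$Q=\{v\in Z:x_v\le s_r\text{ and }y_v\le\lambda_r\}.$$
If $s_r>\lambda_r$, then $r<T$ and $\lambda_{r+1}\le\lambda_r+2^r\le s$. In that case $Q\subseteq R(s,\lambda_{r+1})$, so the assumption of Proposition 9 holds. If $s_r=\lambda_r$, then $Q$ is contained in the target, and it agrees with $\{v\in Z:\varphi_v\le\lambda_r\}$ outside $E(\theta)$. So deriving $Q$ on $\Omega\cap\{s_r=\lambda_r\}$ is a task. We call it the *inner task*.

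Once the inner task is solved, Proposition 9 gives $Q\cap\{s_r\ge\lambda_r\}$. If $\lambda_r\le s$, then $\lambda_r\le s_r$, so this family and $E(\theta)$ together contain every $v\in Z$ with $\varphi_v\le\lambda_r$. Hence it remains to solve a right task with target $R(s,\lambda_r)$. We call it the *outer task*. Every vertex of its region has $\varphi_v>\lambda$.

**Solving left and right tasks.** We halve $I$ if $i\le j$, and $J$ otherwise. This is done by cutting whenever possible. Up to symmetry, the only remaining case is that of halving $J$ in a right task with target $R(s,\theta)$.

Bob discards from $J$ the vertices with $y_u\le\theta$. He lets $\lambda$ be a median of the remaining values $y_u$, or $\theta$ if there are none. We then scan.

- In an inner task we have $\theta\le\lambda_r\le s$, so $H$ contains every $v\in Z$ with $\varphi_v\le0$. Also $Q$ coincides with $\{v\in Z:y_v\le\lambda_r,\ \max(x_v,0)\le\lambda_r\}$. This is a mirrored right task, which Bob cuts.
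- In an outer task, $J$ is replaced by $\{u\in J:y_u>\lambda\}$.
- After stage $0$ we derive $R(s,\theta)$ from $H\cup R(s,\lambda)$. The region of this right task is empty unless $s<\lambda$, so $J$ is replaced by $\{u\in J:y_u<\lambda\}$.

**Solving box tasks.** We first derive $E(\theta)$ as a left task. To see that $E(\theta)\subseteq R(s,\theta)\cup H$, let $v\in E(\theta)$. If $\theta\le s$, then $y_v\le|x_v|\le s$, so $v$ is in the target. If $\theta>s$, then $y_v=\varphi_v<-\theta$, so $v\in H$.

We then scan with $\lambda=\theta$. Stage $0$ gives the target. Each inner task is solved in three steps: the left task $L(-1,-1)$, the *centre* $\{v\in Z:\varphi_v\le0\}$, and the right task $R(s_r,0)$. All left and right tasks created by a box task have indices $i=j=1$. The sets $I$ and $J$ consist of the vertices whose values have the appropriate sign.

The centre $\Delta$ is a family of triangles, since $\varphi_v\le0$ is equivalent to $x_v+y_v\le0$. Its region has at most one vertex. For each edge $e=(v,v')$ we write the line $\Delta_v\cap\{e(v)=e\}$. Suppose that $v$ is in the region and that $e\notin F\setminus F'$. By Proposition 7, $v'$ is a smaller vertex of $W$. It is not in the region, so it lies in $H$. The line is therefore valid. We obtain $\Delta_v$ by taking the union of these lines one at a time. The unions are triangles because one party knows $e(v)$.

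**Size.** We stop when $a<1$, or $b<1$, or both $a2^{-i}<1$ and $b2^{-j}<1$. In each case the region is empty.

Within two levels of recursion, a left or right task either increases $i+j$, or creates a box task in which $ab$ has been divided by $2^{\min(i,j)}$. So if $q$ levels separate two consecutive box tasks on a branch, then $ab$ falls by a factor of $2^{\Omega(q)}$. At most $O(\log n)$ levels follow the last box task. Hence the recursion has depth $O(\log n)$.

Each task has $O(\log n)$ subtasks, so the length is $n^{O(1)}(\log n)^{O(\log n)}=n^{O(\log\log n)}$. Each subtask uses only a constant number of new hypotheses, so the fan-in is $O(\log n)$. All numbers used are polynomially bounded, and each line passes through Proposition 9 at most $O(\log n)$ times. So the width is $n^{O(\log n)}$. ∎

### B.4 Proof of Proposition 11

Append the rectangles "$W$ contains one of the first $i$ vertices". Each is covered by two earlier lines, and the last contains all input pairs.

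For each line $\{f>g\}$ we build a gate $\Psi$ with $\Psi(F)\ge f(F)$ for all of Alice's inputs, and $\Psi(F')\le g(F')$ for all of Bob's. For a premise $\{e\in F\setminus F'\}$ the variable of $e$ has this property. If the line has premises $\{f_i>g_i\}$, we apply to their gates the nondecreasing function
$$(z_1,\dots,z_k)\mapsto\max\{f(F):f_i(F)\le z_i\text{ for all }i\},$$
where the empty maximum is $-\infty$. Alice's inequality is immediate. On input $F'$, every $F$ in the maximum has $f_i(F)\le g_i(F')$ for all $i$. So $(F,F')$ lies in no premise, and $f(F)\le g(F')$. A threshold applied to the last gate computes $\Phi_G$.

Every gate takes at most $2^\ell-1$ values. To reduce the fan-in we prove the following claim. Suppose that we are given a gate $t$, called the tag, and for each value of $t$ a nondecreasing function $\psi_t:\{0,\dots,2^\ell-2\}^k\to\{0,\dots,2^\ell-1\}$. Then the lexicographically ordered pair $(t,\psi_t(z))$ can be computed with $(2\ell)^k$ gates of fan-in two.

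For $k=0$ one gate suffices. For $k>0$ we append the bits of $\psi_t(z)$ to the tag, starting with the most significant. The next bit is $1$ when $\psi_t(z)$ reaches a threshold that is determined by the current tag $t'$. Let $\psi'_{t'}(z_1,\dots,z_{k-1})$ be the number of values of $z_k$ for which it does so. This function is nondecreasing, so $(t',\psi'_{t'})$ can be computed by induction. The bit is $1$ exactly when $\psi'_{t'}+z_k\ge2^\ell-1$. Hence the extended tag is a nondecreasing function of $(t',\psi'_{t'})$ and $z_k$. The total is $\ell((2\ell)^{k-1}+1)\le(2\ell)^k$ gates.

Applying the claim to each gate, with a constant tag, completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 13

Take a complete $C$-fold schedule, with sets $A$ and $B$. Divide $[d]^2$ repeatedly into $4\times4$ grids of squares. Choose a uniformly random point $p$, and let $Q_0\supset\dots\supset Q_D=\{p\}$ be the squares that contain it. Let $N_t$ be the number of triangles that meet $Q_t\times Q_t$. With probability greater than $1/2$ we have $p\in A\cap B$, and then $N_t\ge C$ for all $t$.

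Fix $Q_t$ with $t<D$ and $N_t\ge C$. Let $\Delta$ be one of the first $C$ triangles that meet $Q_t\times Q_t$. A pair in $\Delta\cap(Q_t\times Q_t)$ lies in fewer than $C$ earlier triangles, so the label of $\Delta$ is the first item in its order. Hence both comparisons have fixed outcomes on $\Delta\cap(Q_t\times Q_t)$.

Suppose that $\Delta$ contains $(\alpha,\beta)\in Q'\times Q'$ and $(\alpha',\beta')\in Q''\times Q''$, where $Q'$ and $Q''$ are subsquares in different rows and different columns. Since $\Delta$ is a triangle, it contains $(\alpha,\beta')$ or $(\alpha',\beta)$. The fixed outcomes therefore determine the sign of the slope from $Q'$ to $Q''$. On each of the seven diagonals with the other slope, there is at most one subsquare $Q'$ such that $\Delta$ meets $Q'\times Q'$. So $\Delta$ meets $Q_{t+1}\times Q_{t+1}$ with probability at most $7/16$.

It follows that $\mathbb E[N_t-N_{t+1}]\ge C/4$ for each $t<D$. Summing gives $N_0\ge CD/4$. ∎

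### C.2 Proof of Proposition 14

Suppose that $\Delta_1,\dots,\Delta_L$ is a complete $1$-fold schedule with $L<K^k$, where $\Delta_j=\{f_j>g_j\}$. Put $\delta_\ell=(2b)^{-\ell}/(4kK^k)$. A prefix $(i_1,u_1,\dots,i_\ell,u_\ell)$ of an item names the coordinates $(1,i_1),\dots,(\ell,i_\ell)$. A *slice* of the prefix is the set of inputs with given values at these coordinates.

**Removing sparse parts.** Let $\mathcal A_0$ be the set of all inputs. We obtain $\mathcal A_j$ by removing each $\alpha\in\mathcal A_{j-1}$ for which, for some nonempty prefix of the label of $\Delta_j$, the set
$$\{\alpha'\in\mathcal A_{j-1}:f_j(\alpha')\ge f_j(\alpha)\}$$
has density less than $\delta_0$ in the slice of $\alpha$. For each prefix, each slice loses density less than $\delta_0$. To see this, consider the removed input with the least value of $f_j$. In total we remove density less than $kL\delta_0<1/4$.

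Define $\mathcal B_j$ in the same way, using the condition $g_j(\beta')\le g_j(\beta)$. Put $\Delta_j^*=\Delta_j\cap(\mathcal A_j\times\mathcal B_j)$.

**Contexts.** A *context* of depth $\ell$ is a prefix of length $\ell$, together with one of its slices for Alice and one for Bob. An index $j$ *belongs* to the context if the label of $\Delta_j$ extends the prefix, and $\Delta_j^*$ meets the product of the two slices.

The context is *finished at time $j$* if the slices have subsets $A\subseteq\mathcal A_{j-1}$ and $B\subseteq\mathcal B_{j-1}$, of density at least $\delta_\ell$ in them, with the following property. For every item that extends the prefix, every pair in $A\times B$ lies in some $\Delta_{j'}$ with that label and with $j'<j$. Note that the pair then lies in $\Delta^*_{j'}$.

We claim that if a context of depth $\ell$ is finished at time $j$, then at least $K^{k-\ell}$ indices less than $j$ belong to it. The empty context is finished at time $L+1$, so the claim gives the contradiction $L\ge K^k$.

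The claim is clear for $\ell=k$. Let $\ell<k$, assume the claim for depth $\ell+1$, and put $C=K^{k-\ell-1}$.

For $i\in[b]$, let $X_i$ be the set of values $x\in\mathcal A$ such that $A$ has density at least $\delta_{\ell+1}$ in the subslice $\alpha_{\ell+1,i}=x$. The members of $A$ with $\alpha_{\ell+1,i}\notin X_i$ for some $i$ have density at most $b\delta_{\ell+1}=\delta_\ell/2$. So the product of the densities of the sets $X_i$ is at least $\delta_\ell/2\ge\delta_k$. Since $b\ge5\log(1/\delta_k)$, fewer than $b/2$ of these densities are at most $3/4$. Define $Y_i$ from $B$ in the same way, and fix $i$ such that $X_i$ and $Y_i$ both have density greater than $3/4$.

Consider the indices $j'<j$ that belong to the context and whose labels have $i_{\ell+1}=i$. Restrict each $\Delta^*_{j'}$ to the two slices, project it to the coordinate $(\ell+1,i)$, and label it by its entry $u_{\ell+1}$. The projection is a triangle: Alice maximizes her number over each fibre, and Bob minimizes his. We show that these triangles form a complete $C$-fold schedule for $\Gamma$. There are then at least $KC$ of them, which proves the claim.

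Suppose that $(x,y)$ lies in the projection of $\Delta^*_{j'}$, and that $u$ precedes its label in $\prec_{xy}$. Extend the context by $(i,u)$ and by the values $x$ and $y$. Some pair of $\Delta_{j'}$ in the new slices survived step $j'$ of the removal. So $\Delta_{j'}$ contains a rectangle inside $\mathcal A_{j'-1}\times\mathcal B_{j'-1}$ whose sides have density at least $\delta_0$ in the new slices. On this rectangle, every item that extends the new prefix precedes the label of $\Delta_{j'}$. So the new context is finished at time $j'$. By induction, $(x,y)$ lies in at least $C$ earlier projections labelled $u$.

Finally, for $(x,y)\in X_i\times Y_i$ and any $u$, the extended context is finished at time $j$. By induction, the schedule is complete.

**Hardness.** Take a complete $C$-fold schedule for $\Gamma^{k,b}$ of length $L$, and put $\lambda=\ln(3X^2Y)$. Keep each triangle independently with probability $\min(1,\lambda/C)$. Consider each pair and label such that the pair lies in at least $C$ triangles with that label. With probability at least $2/3$, in every such case one of the first $C$ of these triangles is kept. The kept triangles then form a complete $1$-fold schedule. With probability at least $1/2$, at most $2\lambda L/C$ triangles are kept. Hence $2\lambda L/C\ge K^k$. ∎

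### C.3 Proof of Proposition 15

Let $b_1$ be a power of two between $\log^3D$ and $2\log^3D$, and put $\Gamma_1=\Gamma_0^{m,b_1}$. Proposition 14 applies with $K=\lfloor D/4\rfloor$, because it requires only $O(m\log D)$ copies. The problem $\Gamma_1$ has $(4b_1)^m\le D^4$ items and $2^{4Dmb_1}$ inputs. For large $D$ it is therefore $\lceil D^{m/2}\rceil$-hard.

Let $k=\lfloor D/\log D\rfloor$, let $b_2$ be a power of two between $D^2$ and $2D^2$, and put $\Gamma_2=\Gamma_1^{k,b_2}$. Proposition 14 now requires $O(Dm)$ copies, so it applies again. Every complete $1$-fold schedule has length at least $D^{mk/2}\ge2^{mD/3}$. There are at most $(2D^6)^k\le2^{7D}$ items.

Write the indices in an item in binary. A bit that comes from $\Gamma_0$ is governed by a coordinate that is determined by the preceding bits. For the bits of the indices we use one extra coordinate, whose value is $1$ in every input. ∎

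## D Proofs for Section 6

### D.1 Proof of Proposition 16

Consider a closed walk of moves, each a successor of the previous one. It does not contain the root. Let $z$ be the shortest of the common prefixes of its moves, and let $c=c(z)$. Every item on the walk extends $z$, and the walk passes between $z0$ and $z1$ in both directions. The options of these moves have higher priorities than those of its other moves.

If the selected options are used, then the largest priority is $2(rd+\alpha_c)+1$, which is odd. If allowed options are used, then the moves from $z1$ to $z0$ have priority at most $2(rd+\beta_c)+1$, while those from $z0$ to $z1$ have a larger, even, priority.

Given $F(\alpha,\pi)$, let Min restart only where there is no other edge. From $v_0$ this strategy never restarts, so no cycle contains a restart edge. Every cycle therefore follows a closed walk with selected options, and is odd.

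Given $F'(\beta,\gamma)$, let Max move from $[e,i]'$ to $[e,i,\gamma(e,i)]$ whenever $(e,i)$ is alive. By (a) and (c), only alive cells are reached from $v_0$. By (b), every reachable cycle either restarts or follows a closed walk with allowed options. So Max wins from $v_0$. ∎

### D.2 Proof of Proposition 17

For a partial pointer $a$, let $|a|$ be the size of its domain, and let $\gamma\circ a$ be the partial map $e\mapsto\gamma(e,a(e))$. A nonempty set of pointers is *$a$-spread* if all of them extend $a$, and for each partial pointer $a'$ with a disjoint domain, at most a fraction $N^{-5|a'|}$ of them extend $a'$. Put $\eta=2^{-N^2}$. We first prove a version of the full range lemma of [13].

**Claim.** *Let $X$ be $a$-spread. Let $Y$ be a set of tables of density greater than $\eta$, all with $\gamma\circ a=\rho$. There is a $\pi\in X$ such that every map $z:S\to S$ that extends $\rho$ equals $\gamma\circ\pi$ for some $\gamma\in Y$.*

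Suppose instead that each $\pi\in X$ misses some map $z_\pi$. Consider the event that, for some $\pi\in X$, a random table has $\gamma(e,\pi(e))=z_\pi(e)$ for all $e$ outside the domain of $a$. This event is disjoint from $Y$. We obtain a contradiction by showing that it has probability at least $1-\eta$.

Change all of the required values to $e_0$, one cell at a time. This never increases the probability. Indeed, once the other cells are fixed, the change either has no effect, or replaces a nonempty set of successful values by a single value.

The set of cells with value $e_0$ can be coupled to contain $N^2$ independent random sets, each of which includes every cell independently with probability $N^{-3}$. For one such set, let $Z$ count the pointers in $X$ whose required cells it contains. Two random members of $X$ agree on a given set of $q$ slots outside the domain of $a$ with probability at most $N^{-5q}$. Hence
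$$\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}\le\sum_{q}\binom Nq N^{3q}N^{-5q}=(1+N^{-2})^N\le2.$$
So $Z>0$ with probability at least $1/2$, and all $N^2$ sets fail with probability at most $\eta$. This proves the claim.

Let the gates be $\Psi_1,\dots,\Psi_L$, where $L\le N^w$. A *record* is a partial pointer $a$ with $|a|\le w$, together with a map $\rho$ from its domain to $S$. There are at most $N^{9w}$ records.

**Alice's numbers.** Fix $\alpha$, and write $\Psi_j(\pi)$ for $\Psi_j(F(\alpha,\pi))$. Let $\Pi_0$ be the set of all pointers. Let $f_{j,a}(\alpha)$ be the largest $\theta$ such that $\{\pi\in\Pi_{j-1}:\Psi_j(\pi)\ge\theta\}$ contains an $a$-spread set, or $-\infty$ if there is none. Let $\Pi_j$ consist of those $\pi\in\Pi_{j-1}$ that extend some $a$ with $|a|\le w$ and $f_{j,a}(\alpha)\ge\Psi_j(\pi)$.

Suppose that $X=\Pi_{j-1}\setminus\Pi_j$ is nonempty. Take a maximal $a$ that is extended by at least a fraction $N^{-5|a|}$ of $X$. By maximality, these extensions form an $a$-spread set. If $|a|\le w$, then the one with the least value of $\Psi_j$ would lie in $\Pi_j$. So $|a|>w$, and $X$ has density at most $(N^5/M)^{|a|}\le N^{-w-1}$. It follows that $\Pi_L$ is nonempty.

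**Bob's numbers.** Fix $\beta$, and write $\Psi_j(\gamma)$ for $\Psi_j(F'(\beta,\gamma))$. Let $T_0$ be the set of all tables. For a record $(a,\rho)$, let $g_{j,a,\rho}(\beta)$ be the least $\theta$ such that
$$\{\gamma\in T_{j-1}:\gamma\circ a=\rho\text{ and }\Psi_j(\gamma)\le\theta\}$$
has density greater than $\eta$, or $+\infty$ if there is none. Let $T_j$ consist of those $\gamma\in T_{j-1}$ with $g_{j,a,\gamma\circ a}(\beta)\le\Psi_j(\gamma)$ for all $a$ with $|a|\le w$.

Each record removes density at most $\eta$ at each gate. The total is at most $N^{10w}\eta<N^{-w}$. So for every record $(a,\rho)$ there is a table $\gamma\in T_L$ with $\gamma\circ a=\rho$.

**Safe maps.** Let $\rho$ be a partial map from slots to slots. A slot $e$ in its domain is *alive* if $\rho(e)$ is a successor of $e$, and *dead* otherwise. The *active* slots are $e_0$, the alive slots, and the values of the alive slots. For an item $v$, we say that $\rho$ is *$v$-safe* for $(\alpha,\beta)$ if no active slot is dead, and the move $(u,u')$ of every active slot other than $e_0$ satisfies $v\preceq u'\prec u$. In particular, all active moves are legal. A restriction of a $v$-safe map is $v$-safe.

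Let $\rho$ be $v$-safe with at most $w$ slots in its domain, let $v'\prec v$, and let $J$ be a set of at most $2^Dw$ slots. We show that $\rho$ extends to a $v'$-safe map $\rho'$ that is defined on $J$.

Consider a slot in $J$ on which $\rho$ is undefined. If it is not active, we map it to $e_0$, which makes it dead. If it is active with move $(u,u')$, we map it to a copy of $(u',v')$. If it is $e_0$, we map it to a copy of $(v,v')$. We choose these copies outside $J$ and outside the domain of $\rho$, which is possible because there are $4^D$ copies of each move. The resulting map is $v'$-safe.

**The schedule.** For a record $(a,\rho)$ and an item $v$, whether $\rho$ is $v$-safe depends on at most $4w$ coordinates of $\alpha$ and $\beta$. Once the values of $\alpha$ at these coordinates are fixed, it depends only on $\beta$. So the set
$$\{(\alpha,\beta):f_{j,a}(\alpha)>g_{j,a,\rho}(\beta)\text{ and }\rho\text{ is }v\text{-safe}\}$$
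is a union of at most $d^{4w}$ triangles. We give them the label $v$, and we list all such triangles in increasing order of $j$. At the end we add, for each item, the triangle of all pairs. The length is at most
$$N^w\cdot N^{9w}\cdot2^{7D}\cdot d^{4w}+2^{7D}\le2^{200Dw}.$$
The final triangles ensure completeness. It remains to check the schedule property. Let $(\alpha,\beta)$ lie in a triangle labelled $v$, and let $v'\prec v$.

Suppose first that this is one of the final triangles. Choose a pointer in $\Pi_L$. By Proposition 16 it extends some $a$ with $|a|\le w$ and $f_{L,a}(\alpha)\ge1$. Extend the empty map to a $v'$-safe map $\rho'$ on the domain of $a$, and choose $\gamma\in T_L$ with $\gamma\circ a=\rho'$. Then $g_{L,a,\rho'}(\beta)\le0$, so $(\alpha,\beta)$ lies in an earlier triangle labelled $v'$.

Suppose now that the triangle comes from the gate $j$ and the record $(a,\rho)$. There is an $a$-spread set $X\subseteq\Pi_{j-1}$, and a set $Y\subseteq T_{j-1}$ of density greater than $\eta$ on which $\gamma\circ a=\rho$, such that $\Psi_j$ is larger on all of $X$ than on all of $Y$. Let $\pi\in X$ be given by the claim.

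We show that $\Psi_j$ is not an input variable. Otherwise, let $J$ contain the at most two slots named by the endpoints of its edge. Extend $\rho$ to a $v'$-safe map $\rho'$ defined on $J$, and choose $\gamma\in Y$ such that $\gamma\circ\pi$ extends $\rho'$. The edge lies in $F(\alpha,\pi)\setminus F'(\beta,\gamma)$. In cases (a) and (c) this means that an active slot of $\rho'$ is dead. In case (b) it means that an alive slot has an illegal move. Both are impossible.

So $\Psi_j$ is a nondecreasing function of at most $2^D$ earlier gates. For each such gate $\Psi_i$ we have $\pi\in\Pi_i$, so $\pi$ extends some $a_i$ with $|a_i|\le w$ and $f_{i,a_i}(\alpha)\ge\Psi_i(\pi)$. Let $J$ be the union of the domains of the $a_i$. Extend $\rho$ to a $v'$-safe map $\rho'$ defined on $J$, and choose $\gamma\in Y$ such that $\gamma\circ\pi$ extends $\rho'$.

Since $\Psi_j(\pi)>\Psi_j(\gamma)$, one of these gates has $\Psi_i(\pi)>\Psi_i(\gamma)$. Since $\gamma\in T_i$, we obtain
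$$f_{i,a_i}(\alpha)\ge\Psi_i(\pi)>\Psi_i(\gamma)\ge g_{i,a_i,\gamma\circ a_i}(\beta).$$
The map $\gamma\circ a_i$ is a restriction of $\rho'$, so it is $v'$-safe. Therefore $(\alpha,\beta)$ lies in a triangle labelled $v'$ that comes from the earlier gate $i$. ∎
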